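\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Prob}[1]{\Pr\left\{#1\right\}}
\newcommand{\wick}[1]{{:}\,e^{#1}{:}}
\newcommand{\bsup}{\overline{b}}
\newcommand{\binf}{\underline{b}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{\textbf{THE LOCK THRESHOLD IN OPTIMAL ESTIMATION OF A GAUSSIAN PHASE}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the threshold below which a Gaussian phase with stationary increments, observed through a carrier in white noise, can be tracked forever with bounded mean square error. Write the phase spectrum as $\pi b(\omega)/|\omega|$, and suppose that $b$ is bounded and decays like a power at infinity. If $\limsup_{\omega\to0}b(\omega)<1/2$, then for all sufficiently weak channel noise an explicit minimum energy estimator, causal or not, keeps the error bounded. If $\liminf_{\omega\to0}b(\omega)>1/2$, then at every positive noise level the error of every estimator at time $t$ is at least of order $\sqrt{\log t}$. Below a smaller absolute constant the error can be kept bounded at every noise level. When $b(\omega)\to b\in(0,1/2)$, the probability of a gross error in the phase averaged over a time $L$ decays like a power of $L$. In the limit of weak noise the exponent is $1/(2b)-1$ for the best filter and twice that for the best smoother. The critical value itself is left open.
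\end{abstract}

\section{Introduction}

A coherent receiver sees the phase $x(t)$ of its carrier only through $e^{ix(t)}$, and only in noise. Ranging and time transfer require the accumulated phase $x(t)-x(0)$, whole cycles included. A filter must estimate it from the measurements up to time $t$, whereas a smoother may also use later ones. Both occasionally slip by a multiple of $2\pi$.

The usual measure of this effect is the mean time to lose lock (MTLL). It was computed for phase-locked loops in \cite{Viterbi,BS}. Ezri, Bobrovsky and Schuss \cite{EBS} raised the question for the optimal smoother, and Fischler and Schuss \cite{FS} for the optimal filter. In their phase models a slip has finite action. It is rare, but the measurements taken long after it do not reveal it, so that slips accumulate. The same accumulation is expected in optical phase tracking \cite[Appendix B]{BTHW}, where smoothers and filters have been compared by their linearized errors \cite{Laverick}. This leaves a basic question. If the phase wanders without bound, must the cycle count eventually be lost, or can an estimator find and undo its own slips?

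The answer is decided by flicker noise, whose one-sided spectrum is $b/f$ \cite{Rubiola}. The following heuristic explains why. It is observed in \cite{EBS} that a fixed deviation from the true trajectory changes the noise energy by a Gaussian amount whose variance is proportional to its mean. In flicker noise, a slip that is undone after a time $L$ has an action proportional to $\log L$, and it beats the true trajectory with probability about $L^{-1/b}$. About $L^2$ slips of comparable duration cover a given instant. Long slips should therefore be rare when $b<1/2$ and abundant when $b>1/2$. A similar balance was used heuristically for vortices in the disordered XY model \cite{NSKL}.

The closest rigorous work known to us is that of Garban and Sep\'ulveda \cite{GS}. They proved that the planar lattice free field can be reconstructed from its values modulo a large period, and cannot be when the period is small. The two ranges obtained there do not meet. Phase transitions without disorder are known for the Ising chain \cite{FrSp} and the discrete Gaussian chain \cite{FZ,Garban} with inverse square interactions. For the Ising chain the critical constant is known in the limit of a strong nearest neighbor coupling \cite{IN}. We know of no earlier determination of a threshold for keeping the cycle count.

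Our objective is to prove that the threshold is $b=1/2$~rad$^2$, for Gaussian phases with stationary increments. The positive results assume the mild spectral bound \eqref{roll} below. Under the threshold, and for sufficiently weak channel noise, a minimum energy estimator has uniformly small error for all time (Theorem~\ref{thm:lock}). Under a smaller absolute constant, the optimal filter has bounded error however strong the noise (Theorem~\ref{thm:all}). Above the threshold, the error of every smoother diverges however weak the noise (Theorem~\ref{thm:loss}). For a flicker level $0<b<1/2$, smoothing doubles the exponent of long slips in the limit of weak noise (Theorem~\ref{thm:exp}).

\section{The mathematical model}

The phase $x(t)$, $t\in\mathbb R$, has continuous trajectories. Its increments are centered, Gaussian and stationary, with an even spectral density $S$. With $x(\mu)=\int x\,d\mu$ and $\hat\mu(\omega)=\int e^{-i\omega t}\,d\mu(t)$, this means that
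\[
\Var x(\mu)=\frac1{2\pi}\int_{\mathbb R}|\hat\mu(\omega)|^2S(\omega)\,d\omega
\]
for every compactly supported signed measure $\mu$ of total mass zero. The initial phase $x(0)$ is uniform on $[0,2\pi)$ and independent of the increments. The measurements are those of \cite{EBS}, in complex notation:
\begin{equation}\label{model}
dY=e^{ix(t)}\,dt+\sqrt\eps\,dV .
\end{equation}
The real and imaginary parts of $V$ are independent standard Brownian motions, independent of $x$. The law of $x$ is held fixed as $\eps$ varies. We put
\[
b(\omega)=\frac{|\omega|S(\omega)}{\pi},\qquad
\bsup=\limsup_{\omega\to0}b(\omega),\qquad
\binf=\liminf_{\omega\to0}b(\omega).
\]
For the positive results we assume that, for some $K>0$ and $0<\rho\le1$,
\begin{equation}\label{roll}
b(\omega)\le K(1+|\omega|)^{-\rho}\quad\text{for all }\omega\ne0 .
\end{equation}
If \eqref{roll} holds and $b(\omega)\to b>0$, then $\Var(x(t)-x(0))\sim2b\log t$.

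We say that an estimator \emph{holds lock} if its mean square error in $x(t)-x(0)$ is bounded over all $t\ge0$. This allows temporary slips but forbids their accumulation.

We shall compare $x$ with a reference flicker process. Let $\Lambda(t)=(1-|t|)_+$, so that $\hat\Lambda(\omega)=4\omega^{-2}\sin^2(\omega/2)$ and $\int_0^\infty\hat\Lambda=\pi$. For $1\le p\le p'\le\infty$ let $\Xi_{p,p'}$ be centered Gaussian processes, additive and independent over disjoint ranges of scales, with covariance
\[
\int_p^{p'}\Lambda(t/u)\,\frac{du}{u}.
\]
When $p'=\infty$ only the increments are defined. When $p'<\infty$, the restrictions of $\Xi_{p,p'}$ to sets at distance at least $p'$ are independent. The process $\Xi=\Xi_{1,\infty}$ has the positive spectral density
\begin{equation}\label{Sigma}
\Sigma(\omega)=\frac1{|\omega|}\int_{|\omega|}^\infty\hat\Lambda
\ \le\ \min\left(\frac\pi{|\omega|},\frac4{\omega^2}\right),
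\qquad \Sigma(\omega)\sim\frac\pi{|\omega|}\quad(\omega\to0).
\end{equation}

Two standard Gaussian facts are used. The first is the Borell--TIS inequality \cite[Theorem 2.1.1]{AT}: if $F$ is the almost surely finite supremum of a separable centered Gaussian family with variances at most $v$, then $\Prob{F\ge\E F+y}\le e^{-y^2/2v}$ for $y>0$. The second is the Cameron--Martin formula: for centered Gaussian $\xi$, the density $\wick{\xi}=\exp(\xi-\frac12\Var\xi)$ translates every jointly Gaussian variable by its covariance with $\xi$. The letters $c,C$ denote positive constants that may change from line to line.

\section{The slips of a minimum energy smoother}

We begin with a discrete problem. A random vector $X$, indexed by $I=\{1,\dots,n\}$, is observed modulo $2\pi$. Given an integer $M\ge1$ and a number $J$ with $J'=J-2-\log M\ge2$, define
\[
a_m=m^{-2}\mathbf 1_{\{m\ge M\}}+J\,\mathbf 1_{\{m=1\}},\qquad
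Q(f,g)=\sum_{1\le i<j\le n}a_{j-i}(f_i-f_j)(g_i-g_j),
\]
and $Q(f)=Q(f,f)$. The \emph{minimum energy smoother} $\hat X$ minimizes $Q$ among all vectors congruent to $X$ modulo $2\pi$, ties being broken by a fixed rule. A minimizer exists because $Q$ is positive definite modulo constants. Energies of this type can be minimized exactly by graph cuts \cite{BV}. We write $\hat X=X+2\pi u^*$, with $u^*$ integer valued.

A \emph{slip} $A$ is a nonempty proper subinterval of $I$ together with a sign. Its signed indicator is $\chi_A$, its length is $|A|$, and its endpoints are its first and last sites. The slip is \emph{open} if it contains $1$ or $n$, and then we put $d(A)=1$. Otherwise it is \emph{closed} and $d(A)=2$. Its cost is
\[
c(A)=d(A)\,(\log|A|+J').
\]
A \emph{family} $\Gamma$ is a finite multiset of slips. We set $u_\Gamma=\sum_{A\in\Gamma}\chi_A$ and $c(\Gamma)=\sum_{A\in\Gamma}c(A)$, and say that $\Gamma$ represents $u$ if $u-u_\Gamma$ is constant. The removal of shortest runs in the next proof follows the triangle construction of \cite{CFMP}.

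\begin{lemma}\label{lem:cost}
Every integer valued $u$ is represented by a family of cost at most $Q(u)$.
\end{lemma}

\begin{proof}
Since $(u_i-u_j)^2\ge|u_i-u_j|$, we have $Q(u)\ge\sum_{k\in\mathbb Z}Q(\mathbf 1_{\{u\ge k\}})$. It therefore suffices to treat $u$ with values $0$ and $1$. Let $u$ have $p$ jumps, and put $\mathcal E(u)=\sum_{i<j}(u_i-u_j)^2(j-i)^{-2}$. At most $mp$ pairs at distance $m$ carry different values, so
\begin{equation}\label{QE}
Q(u)\ge\mathcal E(u)+(J-1-\log M)p .
\end{equation}

If $p>0$, flip the values on a shortest maximal run $A$ of $u$, of length $\ell$. This removes $d(A)$ jumps. On each of the $d(A)$ nonempty sides of $A$, the nearest $\ell$ sites had the opposite value. Hence each side lowers $\mathcal E$ by at least
\[
\sum_{m\le\ell}m\cdot m^{-2}-\ell\sum_{m>\ell}m^{-2}\ge\log\ell-1 .
\]
Repeat until $u$ is constant. The flipped runs, suitably signed, represent $u$. They satisfy $\sum d(A)=p$ and $\sum d(A)\log|A|\le\mathcal E(u)+p$. Now use \eqref{QE}.
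\end{proof}

Let $\mathcal S$ be a family of least cost that represents $u^*$, chosen by a fixed rule. Then
\begin{equation}\label{hered}
Q(u_\Gamma)\ge c(\Gamma)\qquad\text{for every subfamily }\Gamma\subset\mathcal S,
\end{equation}
since otherwise Lemma~\ref{lem:cost} would replace $\Gamma$ by a cheaper family.

A direct union bound over $\mathcal S$ fails, because a long record contains many unrelated short slips. We instead enlarge a given set of slips just until the rest are too sparse to influence it. This loses an arbitrarily small part of the energy, which is what makes the threshold exact.

\begin{proposition}\label{prop}
Let $\kappa>1$ and $0<\delta<1$. There are constants $J_0$ and $C$, depending only on $\kappa$ and $\delta$, with the following property. Suppose that $J'\ge J_0$ and that, for every integer valued $u$,
\begin{equation}\label{G}
\Prob{-Q(X,u)\ge(1-\delta)\pi Q(u)}\le3e^{-\kappa Q(u)} .
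\end{equation}
Put $z=e^{1-\kappa J'}$ and $w(A)=z|A|^{-\kappa d(A)}$. Then, for every family $\mathcal R$,
\begin{equation}\label{dom}
\Prob{\mathcal R\subset\mathcal S}\le3\prod_{A\in\mathcal R}w(A),
\end{equation}
and $\E(u^*_i-u^*_j)^2\le Cz$ for all $i,j\in I$.
\end{proposition}

\begin{proof}
The weight of a family is the product of the weights $w(A)$ of its members. Consider a set of slips whose weights sum to $W$. The total weight of the families of $m$ slips from this set is at most $W^m$. If $y>0$ and $yw(A)\le1/2$ on the set, it is also at most
\begin{equation}\label{gen}
y^{-m}\prod_A(1-yw(A))^{-1}\le y^{-m}e^{2yW}.
\end{equation}

\emph{Batches.} A slip has class $k$ if $2^k\le|A|<2^{k+1}$. Let $j\ge k\ge0$. Within distance $2^j$ of a given site there are at most $8\cdot2^{j+k}$ closed slips and $4\cdot2^k$ open slips of class $k$. Their weights sum to at most
\begin{equation}\label{class}
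12z\,2^{j-\kappa k}.
\end{equation}
Put
\[
\alpha=\frac{\kappa-1}2,\qquad\eta=\frac{\delta(1-2^{-\alpha})}{48},\qquad
m_{jk}=\left\lceil\eta\,2^{j-k-\alpha k}\right\rceil .
\]
A \emph{batch} at a site is a family of exactly $m_{jk}$ slips of class $k$, each within distance $2^j$ of the site, for some $j\ge k\ge0$. Apply \eqref{gen} with $y=\eta2^{\alpha k}/(24z)$. The batches with given $j,k$ then have total weight at most
\[
\left(24ez\,\eta^{-1}2^{-\alpha k}\right)^{m_{jk}} .
\]
We have $\sum_{j\ge k}2^{1-m_{jk}}\le C(k+1)$. Hence, once $24ez/\eta\le1/2$, the total weight of all batches at a site is at most $Cz$. Choose $J_0$ so that it is at most $1/3$.

\emph{Enlargement.} Suppose that $\mathcal R\subset\mathcal S$, and start with $\Gamma=\mathcal R$. As long as $\mathcal S\setminus\Gamma$ contains a batch at an endpoint of a member of $\Gamma$, move that batch into $\Gamma$. When the procedure stops, fewer than $\eta2^{j-k-\alpha k}$ remaining slips of class $k$ lie within distance $2^j$ of any such endpoint, for all $j\ge k$. In particular, none lies within distance $2^k$.

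Let $A\in\Gamma$, and let $A'$ be a remaining slip of class $k$, at distance $g$ from the nearer endpoint of $A$. Then $g>2^k\ge1$, so $A'$ is either inside $A$ or disjoint from it, and the nearest neighbor terms of $Q(\chi_A,\chi_{A'})$ vanish. Only the pairs in $A'\times(I\setminus A)$ contribute in the first case, in which $g\le|A|$. Only those in $A'\times A$ contribute in the second. In both cases, if $2^{j-1}<g\le2^j$,
\[
|Q(\chi_A,\chi_{A'})|\le\frac{2|A'|}{g}\min\left(1,\frac{|A|}g\right)
\le8\cdot2^{k-j}\min(1,|A|2^{1-j}).
\]
Summing over the remaining slips gives
\[
|Q(\chi_A,u^*-u_\Gamma)|\le\frac{16\eta}{1-2^{-\alpha}}\,(\log_2|A|+3)\le\frac\delta2\,c(A).
\]
By \eqref{hered}, $|Q(u_\Gamma,u^*-u_\Gamma)|\le\frac\delta2Q(u_\Gamma)$. Expanding $Q(\hat X-2\pi u_\Gamma)\ge Q(\hat X)$, we conclude that
\[
-Q(X,u_\Gamma)\ge\pi Q(u_\Gamma)+2\pi Q(u_\Gamma,u^*-u_\Gamma)\ge(1-\delta)\pi Q(u_\Gamma).
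\]
Thus \eqref{hered} and \eqref{G} give
\begin{equation}\label{union}
\Prob{\mathcal R\subset\mathcal S}\le3\sum_\Gamma e^{-\kappa c(\Gamma)},
\end{equation}
where the sum runs over the deterministic collection of families that can be grown from $\mathcal R$ by attaching batches.

\emph{Summation.} Each such family is the vertex set of a forest rooted in $\mathcal R$. Every vertex carries a finite, possibly empty, ordered list of batches at each of its two endpoints. For a given root, sum the product of $e^{-\kappa c(A')}$ over its descendants $A'$, over all trees of depth at most $h$. Let $T_h$ be the largest such sum. Then $T_0=1$. Since $e\cdot e^{-\kappa c(A')}\le w(A')$, the bound $T_h\le e$ implies
\[
T_{h+1}\le\Big(\sum_{i\ge0}3^{-i}\Big)^2<e .
\]
So the sum in \eqref{union} is at most $\prod_{A\in\mathcal R}e^{1-\kappa c(A)}$, which proves \eqref{dom}.

Finally, the slips containing a given site have total weight at most
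\[
2z\sum_{\ell\ge1}\ell^{1-2\kappa}+4z\sum_{\ell\ge1}\ell^{-\kappa}\le Cz .
\]
The number of members of $\mathcal S$ that contain $i$ or $j$ bounds $|u_i^*-u_j^*|$. By \eqref{dom} this number is at least $m$ with probability at most $3(2Cz)^m$. Increasing $J_0$ if necessary gives the moment bound.
\end{proof}

\section{Lock below the threshold}

Divide the record $[0,T]$ into cells $((j-1)\Delta,j\Delta]$, $1\le j\le n=\lfloor T/\Delta\rfloor$. Apply the minimum energy smoother to the arguments of the increments of $Y$ over the cells. For $0\le t\le T$ we estimate $x(t)-x(0)$ by
\begin{equation}\label{est}
\hat x_T(t)=\hat X_{\lfloor t/\Delta\rfloor}-\hat X_1,
\end{equation}
and by $0$ if $t<\Delta$. The choice $T=t$ gives a causal filter.

It remains to verify \eqref{G}. For integer valued $u$ write $Q(f,u)=\sum_jg_jf_j$, where $g_j=\sum_{i\ne j}a_{|i-j|}(u_j-u_i)$. Integrality and the Cauchy--Schwarz inequality give
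\begin{equation}\label{gbounds}
\sum_jg_j=0,\qquad\sum_j|g_j|\le2Q(u),\qquad\sum_jg_j^2\le8JQ(u).
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $\xi$ be continuous, with centered stationary Gaussian increments. Suppose that its spectral density $\sigma$ satisfies
\begin{align*}
\sigma(\theta)\min(1,\theta^2)&\le\lambda(1+|\theta|)^{-1-\rho}&&\text{for all }\theta,\\
\sigma(\theta)\min(\pi|\theta|,8/M)&\le\pi^2\beta&&\text{for }|\theta|\le\pi .
\end{align*}
Let $\bar\xi_j$ be the mean of $\xi$ on $(j-1,j]$, and let $o_j$ be the $L^2$ norm of $\xi-\bar\xi_j$ there. Then, with $C=C(\rho)$, we have $\E o_j^2\le C\lambda$ and
\begin{equation}\label{var}
\Var Q(\bar\xi,u)\le(\pi^2\beta+CJ\lambda)\,Q(u).
\end{equation}
Moreover, for all $v_j\ge0$ and $y>0$,
\begin{equation}\label{osc}
\Prob{\sum v_jo_j\ge C\sqrt\lambda\sum v_j+y}\le\exp\left(-\frac{y^2}{4\lambda\sum v_j^2}\right).
\end{equation}
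\end{lemma}

\begin{proof}
The form $Q$, extended to all pairs in $\mathbb Z$, has the symbol $q(\theta)=2\sum_ma_m(1-\cos m\theta)$. For $|\theta|\le\pi$ we have $2\sum_{m\ge1}m^{-2}(1-\cos m\theta)=\pi|\theta|-\theta^2/2$, and therefore
\[
q(\theta)\le\min(\pi|\theta|,8/M)+J\theta^2 .
\]
Restricting to $I$ only removes nonnegative terms. Hence, for real $f\in\ell^2(\mathbb Z)$,
\[
\Big(\sum g_jf_j\Big)^2\le Q(u)\,\frac1{2\pi}\int_{-\pi}^\pi q|\hat f|^2 .
\]
Taking $\hat f=\hat g/(q+\iota)$ and letting $\iota\downarrow0$ gives $\frac1{2\pi}\int|\hat g|^2/q\le Q(u)$. The spectral density of $\bar\xi$ is at most $\sum_{p\in\mathbb Z}\sigma(\theta+2\pi p)\le\sigma(\theta)+C\lambda$. Its product with $q$ is at most $\pi^2\beta+CJ\lambda$, which proves \eqref{var}.

Next, $\E o_j^2\le\sup_{|s|\le1}\Var(\xi(s)-\xi(0))\le C\lambda$. The sum $\sum v_jo_j$ is the supremum of $\int h\xi$ over the functions $h$ that have mean zero and $L^2$ norm at most $v_j$ on the $j$th cell. Both $h$ and its compactly supported primitive have squared $L^2$ norm at most $\sum v_j^2$. Since $\sigma\le\lambda(1+\theta^{-2})$, the variance of $\int h\xi$ is at most $2\lambda\sum v_j^2$. The Borell--TIS inequality gives \eqref{osc}.
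\end{proof}

For weak noise we choose parameters that do not depend on the spectrum:
\begin{equation}\label{param}
\tfrac12\sqrt\eps\le\Delta\le\sqrt\eps,\qquad M=\lceil1/\eps\rceil,\qquad J=(\log\eps)^2 .
\end{equation}
Let $\xi(t)=x(\Delta t)$, and let $\zeta_j$ be the increment of $\sqrt\eps\,V/\Delta$ over the $j$th cell. The increment of $Y/\Delta$ over that cell equals $e^{i\bar\xi_j}(1+r_j)$, with $|r_j|\le o_j+|\zeta_j|$. Its argument is therefore congruent to
\begin{equation}\label{X}
X_j=\bar\xi_j+\nu_j,\qquad|\nu_j|\le\pi\min(1,|r_j|)\le\pi(o_j+|\zeta_j|).
\end{equation}

\begin{lemma}\label{lem:G}
Assume \eqref{roll}, and let $1<\kappa<1/(2\bsup)$. There is $\delta>0$ such that, for all small $\eps$, the vector \eqref{X} satisfies \eqref{G} for every $n$.
\end{lemma}

\begin{proof}
Choose $\beta>\bsup$ and $0<\delta<1/3$ with $(1-3\delta)^2>2\kappa\beta$. Choose $\omega_0$ so that $b\le\beta$ on $[-\omega_0,\omega_0]$. The density of $\xi$ is $\sigma(\theta)=\pi b(\theta/\Delta)/|\theta|$. By \eqref{roll}, the first hypothesis of Lemma~\ref{lem:gauss} holds with $\lambda=C\Delta^\rho$. The second holds for $|\theta|\le\omega_0\Delta$ by the choice of $\omega_0$. It holds for larger $|\theta|$ because $8\sigma/M\le8\pi K/(\omega_0\Delta M)\to0$.

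The $\zeta_j$ are independent, with components of variance $\eps/\Delta\le4\Delta$. After increasing the constant in $\lambda$, the Borell--TIS inequality gives \eqref{osc} for $|\zeta_j|$ as well.

The event in \eqref{G} implies one of
\[
-Q(\bar\xi,u)\ge(1-3\delta)\pi Q(u),\qquad
\sum|g_j|o_j\ge\delta Q(u),\qquad
\sum|g_j||\zeta_j|\ge\delta Q(u).
\]
Since $J\lambda\to0$, the first has probability at most $e^{-\kappa Q(u)}$ by \eqref{var}. By \eqref{gbounds} and \eqref{osc}, each of the others has probability at most $\exp(-c\delta^2Q(u)/(J\lambda))\le e^{-\kappa Q(u)}$.
\end{proof}

\begin{theorem}\label{thm:lock}
Assume \eqref{roll} and $\bsup<1/2$. The estimator \eqref{est} with the parameters \eqref{param} satisfies
\[
\lim_{\eps\to0}\ \sup_{0\le t\le T<\infty}\E\big(\hat x_T(t)-x(t)+x(0)\big)^2=0 .
\]
In particular, both the smoother and the causal filter hold lock for all sufficiently small $\eps>0$.
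\end{theorem}

\begin{proof}
The case $t<\Delta$ follows from mean square continuity. For $j=\lfloor t/\Delta\rfloor\ge1$ the error is
\[
(\bar\xi_j-x(t))-(\bar\xi_1-x(0))+\nu_j-\nu_1+2\pi(u_j^*-u_1^*).
\]
All terms but the last have second moments $O(\Delta^\rho)$, uniformly in $t$ and $T$. Since $J'\to\infty$, Lemma~\ref{lem:G} and Proposition~\ref{prop} bound the second moment of the last term by $Cz$, which tends to zero.
\end{proof}

When the flicker is weak enough, no restriction on the channel noise is needed. Long cells recover a weak carrier, because its coherent amplitude decays more slowly than the averaged noise. The second moment used below is the standard one for imaginary multiplicative chaos \cite{JSW}.

\begin{theorem}\label{thm:all}
There is an absolute constant $b_0>0$ such that, if \eqref{roll} holds and $\bsup<b_0$, then the optimal causal filter holds lock for every $\eps>0$.
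\end{theorem}

\begin{proof}
Take $\kappa=2$, $\delta=1/4$, $M=1$, and an absolute constant $J$ for which Proposition~\ref{prop} applies. The constant $b_0\le1/2$ is chosen at the end.

The covariance $\int_0^1\Lambda(t/u)u^{\rho-1}du$ is bounded and nonnegative, and it vanishes for $|t|\ge1$. Its spectral density $S_0$ is at least $c(1+|\omega|)^{-1-\rho}$. By \eqref{roll} and \eqref{Sigma}, $S\le S^*=b_0\Sigma+K_1S_0$ for some $K_1$. The receiver may generate an independent phase $x'$ with density $S^*-S$, multiply $dY$ by $e^{ix'}$, estimate $x+x'$, and subtract $x'$. The optimal filter does at least as well as this randomized one. So we may assume that $S=S^*$.

For $\Delta\ge1$ we can then write $x=\phi+x^<+x^>$. Here $\phi$ is a random constant, $x^>=\sqrt{b_0}\,\Xi_{\Delta,\infty}$, and $x^<$ is stationary and independent of $x^>$. The covariance $R$ of $x^<$ vanishes for $|t|\ge\Delta$, and for $|t|\le\Delta$ it satisfies
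\[
0\le R(t)\le b_0\log\frac{\Delta}{\max(|t|,1)}+\frac{K_1}\rho\mathbf 1_{\{|t|<1\}} .
\]
Put $\alpha_0=\E e^{ix^<(0)}=e^{-R(0)/2}\ge c\Delta^{-b_0/2}$. The process $\xi(t)=x^>(\Delta t)$ has density $b_0\Sigma$. Lemma~\ref{lem:gauss} applies to it with exponent $1$, $\beta=b_0$ and $\lambda=16b_0$.

Divide the increment of $Y/\Delta$ over the $j$th cell by $\alpha_0e^{i(\phi+\bar\xi_j)}$. As in \eqref{X}, we obtain $X_j=\phi+\bar\xi_j+\nu_j$ with $|\nu_j|\le\pi(o_j+R_j)$, where
\[
R_j=\min\left\{1,\ \left|\frac1\Delta\int_{(j-1)\Delta}^{j\Delta}
e^{i(x^>-\bar\xi_j)}\Big(\frac{e^{ix^<}}{\alpha_0}-1\Big)dt\right|+\frac{|\zeta_j|}{\alpha_0}\right\}.
\]
Given $x^>$, the $R_j$ with indices of the same parity are independent. The conditional second moment of the averaged integral is at most
\[
\int_0^1\!\!\int_0^1\big(e^{R(\Delta(s-t))}-1\big)\,ds\,dt
\le\frac2{(1-b_0)(2-b_0)}-1+O(\Delta^{b_0-1}),
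\]
which is at most $4b_0+O(\Delta^{b_0-1})$. Also $\E|\zeta_j/\alpha_0|^2=O(\eps\Delta^{b_0-1})$. Fix $\Delta$ so large that $\E[R_j\mid x^>]\le3\sqrt{b_0}$.

The event in \eqref{G} implies that one of $-Q(\bar\xi,u)/\pi$, $\sum|g_j|o_j$ and $\sum|g_j|R_j$ is at least $Q(u)/4$. By Lemma~\ref{lem:gauss}, each of the first two events has probability at most $e^{-2Q(u)}$ if $b_0$ is below an absolute constant. In the third sum, the indices with $|g_j|>64J$ contribute at most $Q(u)/8$, by \eqref{gbounds}. For the other indices, $e^{48|g_j|R_j}\le1+C|g_j|R_j$ with $C$ absolute. Conditioning on $x^>$ and applying the Cauchy--Schwarz inequality to the two parities gives
\[
\E\exp\Big(24\sum_{|g_j|\le64J}|g_j|R_j\Big)\le\exp\big(3C\sqrt{b_0}\,Q(u)\big).
\]
If $3C\sqrt{b_0}\le1$, Markov's inequality bounds the third probability by $e^{-2Q(u)}$ as well.

Thus \eqref{G} holds, and $\E(u_j^*-u_1^*)^2$ is bounded uniformly in $j$ and $n$. For $j=\lfloor t/\Delta\rfloor$ the difference $X_j-x(t)=\bar\xi_j-x^>(t)-x^<(t)+\nu_j$ has bounded second moment, and so does $X_1-x(0)$. Hence the causal estimator $\hat x_t(t)$ holds lock.
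\end{proof}

\section{Loss of lock in the optimal smoother}

We turn to bounds that hold for all estimators. In this section $\eps>0$ is fixed, constants may depend on it, and \eqref{roll} is not assumed. As in the Weiss--Weinstein bound \cite{WW}, we use square roots of likelihood ratios. We average them over the position of a slip, which produces a multiplicative chaos, and then truncate the chaos symmetrically.

Assume $\binf>0$ and fix $\gamma>0$ with $\gamma^2>1/\binf$. Let $\varphi$ be a real even Schwartz function with $\hat\varphi(0)=1$ and $|\hat\varphi|\le1$, and put
\[
H(\omega)=\frac{\pi\hat\varphi(\omega)}{i\gamma\omega\Sigma(\omega)} .
\]
By \eqref{Sigma}, we may take the support of $\hat\varphi$ so small that $|H|^2\Sigma\le S$. We realize the increments of $x$ as those of $\Xi$ filtered by $H$, plus an independent process with density $S-|H|^2\Sigma$. For compactly supported $\mu$ of mass zero define
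\[
r_\mu(t)=2\pi\int_{-\infty}^t(\varphi*\mu)(s)\,ds .
\]
Since $\hat r_\mu=2\gamma H\Sigma\hat\mu$,
\begin{equation}\label{cross}
\Cov\big(x(t)-x(s),\gamma\Xi(\mu)\big)=\tfrac12\big(r_\mu(t)-r_\mu(s)\big).
\end{equation}

The rotated noise $d\tilde V=e^{-ix}dV$ has the law of $dV$, and it is independent of $x$ and of the reference processes. Define the probability densities
\[
D^-_\mu=\wick{-\gamma\Xi(\mu)},\qquad
D^+_\mu=\wick{\gamma\Xi(\mu)+N_\mu},\qquad
N_\mu=\frac1{\sqrt\eps}\,\mathrm{Re}\int(e^{ir_\mu}-1)\,d\tilde V .
\]
For $\ell\ge1$ let $h_\mu(t)=2\gamma\Cov(\Xi_{1,\ell}(t),\Xi(\mu))$. Let $F$ be bounded and depend on its second argument only through increments. Then
\begin{equation}\label{swap}
\E\big[D^+_\mu F(\Xi_{1,\ell},x,Y)\big]
=\E\big[D^-_\mu F(\Xi_{1,\ell}+h_\mu,\,x+r_\mu,\,Y)\big].
\end{equation}
Indeed, $D_\mu^\pm$ translates $\Xi_{1,\ell}$ by $\pm h_\mu/2$. By \eqref{cross} and the uniform law of $x(0)$, it translates $x$ by $\pm r_\mu/2$, up to a constant multiple of $2\pi$. The term $N_\mu$ multiplies the carrier in \eqref{model} by $e^{-ir_\mu}$. So both sides equal $\E F(\Xi_{1,\ell}+h_\mu/2,x+r_\mu/2,Y')$, where $Y'$ is the channel output for the phase $x-r_\mu/2$.

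We need a moment bound from Kahane's theory \cite{Kahane}, and include its proof in the form required.

\begin{lemma}\label{lem:chaos}
Let $0<\vartheta<1$ and $\tau=\gamma^2(1+\vartheta)/2-1\ne0$. For $\ell\ge1$ put $Z_\ell=\ell^{-1}\int_0^\ell\wick{\gamma\Xi_{1,\ell}(s)}\,ds$. Then $\E Z_\ell^{1+\vartheta}\le C\ell^{\vartheta\tau_+}$.
\end{lemma}

\begin{proof}
Let $R$ be the covariance of $\Xi_{1,\ell}$. By the Cameron--Martin formula, $\E Z_\ell^{1+\vartheta}$ is the average over $s\in[0,\ell]$ of
\[
\E\left(\frac1\ell\int_0^\ell e^{\gamma^2R(s-s')}\wick{\gamma\Xi_{1,\ell}(s')}\,ds'\right)^\vartheta .
\]
Split the integral into the shells $p/2<|s-s'|\le p$, where $p=2^{-i}\ell\ge1$, replacing the last shell by the whole ball. The power $\vartheta$ is subadditive, so the shells can be treated separately.

Put $v=\log(\ell/p)$. The shell has length at most $2\ell e^{-v}$, and on it $R\le v+\log2$. The variable $\zeta=\Xi_{p,\ell}(s)$ has variance $v$. Its covariance with $\Xi_{1,\ell}(s')$ lies between $(v-1)_+$ and $v$. Hence
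\[
\E\big[\wick{\gamma\Xi_{1,\ell}(s')}\bigm|\zeta\big]\le\exp\big(\gamma\zeta_+-\gamma^2v/2+\gamma^2\big).
\]
By the conditional Jensen inequality, the shell contributes at most
\[
Ce^{\vartheta v(\gamma^2/2-1)}\,\E e^{\vartheta\gamma\zeta_+}\le Ce^{\vartheta\tau v}.
\]
Summing over $v=i\log2\le\log\ell$ completes the proof.
\end{proof}

Let $U,U'$ be intervals of length $\ell$ whose distance is between $\ell$ and $4\ell$. Take $\mu=\delta_s-\delta_{s'}$, and write $\langle\cdot\rangle$ for the average over $s\in U$ and $s'\in U'$. Factor
\[
D_\mu^\pm=f_\mu^\pm k_\mu^\pm,\qquad f_\mu^\pm=\wick{\pm\gamma\Xi_{1,\ell}(\mu)} .
\]
The factors $k_\mu^\pm$ have mean one and are independent of $\Xi_{1,\ell}$. We have $\Var\Xi_{\ell,\infty}(\mu)\le12$ and
\begin{equation}\label{local}
|e^{ir_\mu(t)}-1|\le C(1+|t-s|)^{-2}+C(1+|t-s'|)^{-2}.
\end{equation}
Therefore $\E(k_\mu^\pm)^2\le C$, uniformly in $\ell$. This is where the period $2\pi$ enters: the channel sees only the two ends of a slip.

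Regard $Z^\pm=\langle f_\mu^\pm\rangle$ as functionals of $\Xi_{1,\ell}$ on $U\cup U'$. Each is a product of two independent copies of $Z_\ell$. Define $B$ by $B^\vartheta=4\E(Z^+)^{1+\vartheta}$, so that $B\le C\ell^{2\tau_+}$. Set
\begin{align*}
G_\mu^-&=\{Z^-(\Xi_{1,\ell})\le B,\ Z^+(\Xi_{1,\ell}+h_\mu)\le B\},\\
G_\mu^+&=\{Z^-(\Xi_{1,\ell}-h_\mu)\le B,\ Z^+(\Xi_{1,\ell})\le B\},
\end{align*}
and $\Psi^\pm=\langle D_\mu^\pm\mathbf 1_{G_\mu^\pm}\rangle$. By \eqref{swap},
\begin{equation}\label{swap2}
\E[\Psi^+F(x,Y)]=\big\langle\E[D^-_\mu\mathbf 1_{G^-_\mu}F(x+r_\mu,Y)]\big\rangle .
\end{equation}

\begin{lemma}\label{lem:psi}
We have $\E\Psi^+=\E\Psi^-\ge1/2$ and $\E(\Psi^\pm)^2\le CB$.
\end{lemma}

\begin{proof}
The means agree by \eqref{swap2}. By \eqref{swap} and the choice of $B$,
\[
1-\E\Psi^-\le\E[Z^-;Z^->B]+\E[Z^+;Z^+>B]\le\tfrac12 .
\]
Integrating out the factors $k_\mu^\pm$ first gives
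\[
\E(\Psi^\pm)^2\le C\,\E\langle f_\mu^\pm\mathbf 1_{G_\mu^\pm}\rangle^2
\le C\,\E[(Z^\pm)^2;Z^\pm\le B]\le CB .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:loss}
Assume $\binf>1/2$, and let $\eps>0$. There is $C<\infty$ such that, for all $t\ge2$ and $y\ge1$, every estimator $\hat x$ based on the measurements over the whole line satisfies
\[
\Prob{|\hat x-x(t)+x(0)|\le y}\le\frac{Cy}{\sqrt{\log t}} .
\]
In particular, the mean square error of the optimal smoother is at least $c\log t$ for large $t$, and no estimator holds lock.
\end{theorem}

\begin{proof}
Choose $\gamma$ and $\vartheta$ with $1/\binf<\gamma^2<2/(1+\vartheta)$. Then $\tau<0$, and $B$ is bounded uniformly in $\ell$. Let $\Psi_j^\pm$ be the variables constructed above for
\[
\ell_j=3^j,\qquad U_j=[-3\ell_j,-2\ell_j],\qquad U_j'=[2\ell_j,3\ell_j].
\]
We use the levels $j\ge j_0$ with $6\ell_j\le t$. For a sufficiently large constant $j_0$, all their shifts satisfy $\pi\le r_\mu(0)-r_\mu(t)\le3\pi$. It suffices to treat large $t$, for which the number $m$ of levels is at least $c\log t$.

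Let $\mu$ and $\mu'$ belong to levels $j<j'$. Their windows are at distance at least $\ell_{j'}$. By the finite ranges and the independence of scales, the three variables
\[
f^\pm_\mu\mathbf 1_{G^\pm_\mu},\qquad f^\pm_{\mu'}\mathbf 1_{G^\pm_{\mu'}},\qquad k^\pm_\mu k^\pm_{\mu'}
\]
are functions of mutually independent Gaussian families. The first two have means at most one. Since $\Lambda$ is $1$-Lipschitz,
\[
\big|\Cov\big(\Xi_{\ell_j,\infty}(\mu),\Xi_{\ell_{j'},\infty}(\mu')\big)\big|
\le2\int_{\ell_{j'}}^\infty\frac{6\ell_j}{u^2}\,du=\frac{12\ell_j}{\ell_{j'}} .
\]
By \eqref{local}, $|\Cov(N_\mu,N_{\mu'})|\le C/\ell_{j'}$. Hence $|\E k^\pm_\mu k^\pm_{\mu'}-1|\le C3^{j-j'}$, and so $|\Cov(\Psi_j^\pm,\Psi_{j'}^\pm)|\le C3^{j-j'}$. With Lemma~\ref{lem:psi}, the sums $\Phi^\pm=\sum_j\Psi_j^\pm$ satisfy
\begin{equation}\label{Phi}
\E\Phi^+=\E\Phi^-\ge m/2,\qquad\Var\Phi^\pm\le Cm .
\end{equation}

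Let $\mathsf e=x(t)-x(0)-\hat x$, and let $F$ be $\mathsf e$ clipped to $[-y-3\pi,y+3\pi]$. Replacing $x$ by $x+r_\mu$, with $Y$ fixed, never increases $F$. It lowers $F$ by at least $\pi$ when $|\mathsf e|\le y$. Summing \eqref{swap2} over the levels therefore gives
\[
\E[F(\Phi^--\Phi^+)]\ge\pi\,\E\big[\Phi^-;|\mathsf e|\le y\big].
\]
By \eqref{Phi}, the left side is at most $C(y+3\pi)\sqrt m$, and the right side is at least $\frac\pi2m\Prob{|\mathsf e|\le y}-C\sqrt m$. This proves the inequality. For the mean square error, take $y$ to be a small multiple of $\sqrt{\log t}$.
\end{proof}

\section{The smoother and the filter with standard phase models}

Suppose first that $S(\omega)\sim c|\omega|^{-p}$ as $\omega\to0$, with $1<p<3$. The Brownian phase of \cite{EBS} has $p=2$. Here $\binf=\infty$, and Theorem~\ref{thm:loss} rules out lock at every noise level.

Next consider flicker noise, for which \eqref{roll} holds and $b(\omega)\to b$. An example is
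\[
S(\omega)=\frac{\pi b}{|\omega|(1+\omega^2)} .
\]
If $b>1/2$, the optimal mean square error is of order $\log t$, the same order as with no measurements. If $b<1/2$ and the noise is weak, the filter and the smoother both hold lock. They differ in how often they make long slips.

To measure this without reference to a particular estimator, consider the phase advance between two adjacent gates of length $L$,
\[
\Theta_L(x)=\frac1L\int_{-L}^0x(t)\,dt-\frac1L\int_{-2L}^{-L}x(t)\,dt .
\]
Let $p_c(L)$ be the infimum of $\Prob{|\hat\Theta-\Theta_L(x)|\ge1}$ over estimators based on the measurements up to time $0$. Let $p_{nc}(L)$ be the infimum over estimators based on the whole line.

\begin{theorem}\label{thm:exp}
Assume \eqref{roll} and $b(\omega)\to b\in(0,1/2)$ as $\omega\to0$. Put $\varkappa=1/(2b)-1$, and let $\iota>0$. For all sufficiently small $\eps>0$, and then all sufficiently large $L$,
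\[
L^{-\varkappa-\iota}\le p_c(L)\le L^{-\varkappa+\iota},\qquad
L^{-2\varkappa-\iota}\le p_{nc}(L)\le L^{-2\varkappa+\iota}.
\]
The lower bounds hold for every $\eps>0$ and all sufficiently large $L$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Use the construction of Section 5 with $\ell=L$, $U=[-3L/2,-L/2]$ and $U'=[L,2L]$. Then $\Theta_L(r_\mu)\ge\pi-o(1)>2$. So an estimate is wrong for at least one of $x$ and $x+r_\mu$. If $p$ is its error probability, \eqref{swap2}, Lemma~\ref{lem:psi} and the Cauchy--Schwarz inequality give
\[
\tfrac12\le\E[\Psi^-+\Psi^+;\ \text{error}]\le2\sqrt{CBp}.
\]
Thus $p_{nc}(L)\ge cL^{-2\tau}$.

For a filter, the return of the slip can be spread over the unobserved future. Take $\mu=\delta_s-\upsilon$, where $\upsilon$ is the uniform probability on $U'$, and restrict the integral defining $N_\mu$ to $(-\infty,0]$. Then $\Var N_\mu$ is bounded, and \eqref{swap} holds for functionals of the measurements up to time $0$. Put $f_\mu^\pm=\wick{\pm\gamma\Xi_{1,\ell}(s)}$. The variable $\Xi_{1,\ell}(\upsilon)$ is independent of $\Xi_{1,\ell}$ on $U$, and its variance is at most $-\int_0^1\!\int_0^1\log|s-s'|\,ds\,ds'=3/2$. It can therefore be included in $k_\mu^\pm$. Now $Z^\pm$ is a single copy of $Z_\ell$, so $B\le CL^\tau$. The same argument gives $p_c(L)\ge cL^{-\tau}$. Finally, $\tau\downarrow\varkappa$ as $\gamma^2\downarrow1/b$ and $\vartheta\downarrow0$.

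\emph{Upper bounds.} Fix $1<\kappa<1/(2b)$, and let $\eps$ be small enough for Lemma~\ref{lem:G} and Proposition~\ref{prop}. Choose $\Delta$ in \eqref{param} so that $N=L/\Delta$ is an integer. By stationarity the record may be placed anywhere. We use $[-2L,0]$ for the filter and $[-N^3\Delta,N^3\Delta]$ for the smoother. In both cases $\hat\Theta$ is the difference of the means of $\hat X$ over the two gates.

The error consists of the contributions of $\nu$ and of the slips. By \eqref{X} and \eqref{osc}, the former has absolute value at least $1/2$ with probability at most $2e^{-cN}$. A slip $A$ contributes at most $2\pi|A|/N$ in absolute value, and nothing unless it has an endpoint in the gates.

Fix a small $\varsigma>0$, and call a slip short if its class satisfies $2^k\le N^{1-\varsigma}$. By \eqref{class}, the slips of such a class that meet the gates have total weight $W_k\le24zN2^{-\kappa k}$. By \eqref{dom} and \eqref{gen} with $y=e$, the family $\mathcal S$ contains more than $2eW_k+N^{\varsigma/2}$ of them with probability at most $3\exp(-N^{\varsigma/2})$. Outside these $O(\log N)$ events, the short slips contribute at most $Cz+O(N^{-\varsigma/2})$. This is less than $1/2$ for small $\eps$ and large $N$.

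It remains to apply \eqref{dom} to each long slip with an endpoint in the gates. The closed ones have total weight at most
\[
CN\sum_{\ell>N^{1-\varsigma}}\ell^{-2\kappa}\le CN^{2-2\kappa+2\kappa\varsigma}.
\]
For the filter, the open ones have total weight at most $CN^{(1-\varsigma)(1-\kappa)}$. For the smoother there are $O(N)$ of them, each of length at least $N^3/2$, so their total weight is $O(N^{1-3\kappa})$. Taking $\kappa$ close to $1/(2b)$ and $\varsigma$ small proves both upper bounds.
\end{proof}

\section{Discussion and conclusions}

The accumulation of cycle slips is not inevitable. For Gaussian phases satisfying \eqref{roll}, a sufficiently strong carrier prevents it when the flicker level is below $1/2$~rad$^2$, and no finite carrier power prevents it when the level is above that value. The two proofs reach this constant independently. Below it, the sum over the slips that cover an instant converges, because $\kappa>1$. Above it, the chaos of likelihood ratios is subcritical, because $\gamma^2<2$.

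Smoothing does not move the threshold. Its advantage appears in Theorem~\ref{thm:exp}, and has the origin suggested at the end of \cite{EBS}: the noise must pay for the whole of a smoother's slip. A filter is misled by one jump in the past, whereas a smoother must be misled both about the jump and about its return.

Holding lock is a statement about the cycle count. It does not say that the first passage of the error to $\pm\pi$ takes an infinite time, and our filter revises its past decisions using the whole record. Three questions are left open. We have not treated the critical level $b=1/2$. We do not know whether the constant $b_0$ in Theorem~\ref{thm:all} can be raised to $1/2$. Finally, the exponents in Theorem~\ref{thm:exp} are matched only in the limit $\eps\to0$.

\end{document}
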